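# Sharp stability estimation in average Markov control processes when only the approximating process is ergodic

Claude

*Autonomous unpublished manuscript*

We estimate the extra average cost incurred when a discrete-time Markov control process with a bounded Lipschitz cost is run with the policy given by the optimality equation of an approximating process. Lipschitz conditions are imposed on the original process, and ergodicity only on the approximating one. If the original kernel is Lipschitz in total variation, or satisfies a contraction condition in the Kantorovich metric, the stability index is at most a constant times the Prokhorov distance between the noise distributions. In the total variation case, under Dobrushin's condition with coefficient $\lambda$, we find the least such constant. Its order is $(1-\lambda)^{-2}$. A correction of the policy removes one factor $(1-\lambda)^{-1}$, and no stationary policy has a better worst-case constant. For kernels that are merely Lipschitz in the Kantorovich metric, Dobrushin's condition gives a Hölder estimate whose exponent cannot be improved in general.

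*Keywords:* Markov control processes, average cost, stability index, Prokhorov metric, best constants

*Classification:* 90C40, 93E20

## 1. SETTING OF THE PROBLEM

Consider an original and an approximating control process on a Borel space $(X,\rho)$:

$$x_t=F(x_{t-1},a_t,\xi_t),\qquad t=1,2,\dots,\tag{1.1}$$

$$\tilde x_t=F(\tilde x_{t-1},\tilde a_t,\tilde\xi_t),\qquad t=1,2,\dots.\tag{1.2}$$

The noises are i.i.d. sequences in a separable metric space $(S,r)$, with distributions $\mu$ and $\tilde\mu$, and $F$ is measurable. The actions admissible at $x$ form a nonempty compact subset $A(x)$ of a Borel space $(A,d)$. The set $\mathbb K=\{(x,a):a\in A(x)\}$ carries the metric $\nu=\max\{\rho,d\}$. The cost $c:\mathbb K\to\mathbb R$ is bounded and measurable, and $\omega:=\sup c-\inf c$. For process (1.1) put

$$J(x,\pi):=\limsup_{n\to\infty}\frac1n\sum_{t=1}^nE_x^\pi c(x_{t-1},a_t),\qquad J_*(x):=\inf_\pi J(x,\pi).$$

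For $k\in\mathbb K$ write $P\varphi(k)=E\varphi[F(k,\xi_1)]$ and $\tilde P\varphi(k)=E\varphi[F(k,\tilde\xi_1)]$. The corresponding transition probabilities are $p(\cdot|k)$ and $\tilde p(\cdot|k)$. For a stationary policy $f$, let $\tilde P_f\varphi(x)=\tilde P\varphi(x,f(x))$.

The controller knows $\tilde\mu$ and solves the optimality equation of (1.2):

$$\tilde J_*+\tilde h(x)=\min_{a\in A(x)}(c+\tilde P\tilde h)(x,a)=(c+\tilde P\tilde h)(x,\tilde f_*(x)),\qquad x\in X.\tag{1.3}$$

Throughout, we assume that a solution is given, with $\tilde J_*$ constant, $\tilde h$ bounded and measurable, and $\tilde f_*$ a stationary policy. Then $\tilde f_*$ is optimal for (1.2). The *stability index* of a policy is

$$\Delta(\pi):=\sup_{x\in X}\,[J(x,\pi)-J_*(x)],\qquad \Delta:=\Delta(\tilde f_*).$$

We estimate it through the Lévy–Prokhorov distance

$$\varepsilon:=\ell\pi(\mu,\tilde\mu)=\inf\{\delta>0:\ \mu(B)\le\tilde\mu(B^\delta)+\delta,\ \tilde\mu(B)\le\mu(B^\delta)+\delta\ \text{ for all Borel }B\},$$

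where $B^\delta$ is the open $\delta$-neighbourhood of $B$.

Gordienko, Lemus-Rodríguez and Montes-de-Oca [4] bounded $\Delta$ in the Kantorovich metric under drift conditions. Martínez Sánchez and Zaitseva [10] proved $\Delta\le K\varepsilon$ with $K$ of order $(1-\lambda)^{-2}$. They assumed that *both* processes satisfy Dobrushin's one-step condition with coefficient $\lambda$, and that $p$ is Lipschitz in total variation.

Kara, Raginsky and Yüksel [6] proved convergence without a rate, for uniformly ergodic original and approximating models. Zhou, Song and Yüksel [11] gave bounds in terms of $\sup_k|P\varphi(k)-\tilde P\varphi(k)|$, where $\varphi$ is the relative value function of one of the models. These become Wasserstein estimates when that function is Lipschitz. Kara and Yüksel [7] obtained Hölder estimates for quantized models under a minorization condition on the original kernel. For discounted costs and total variation errors, a tight bound on the error in the value of a fixed policy is in [9].

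When $\tilde h$ is Lipschitz, the familiar inequality $\Delta\le2\sup|P\tilde h-\tilde P\tilde h|$ settles the problem. In the setting of [10], however, the Lipschitz condition concerns $p$, and $\tilde h$ need not be continuous. The proof there rests on the relative value function of the unknown process, which is supplied by its ergodicity.

The aim of this paper is to remove that hypothesis, to weaken the remaining ergodicity and smoothness conditions, and to find the best constant. We work with the Lipschitz envelopes of $\tilde h$. This device is borrowed from viscosity solutions [3], and the corrected policy of Theorem 3 adapts the aiming constructions of [8] and [2].

## 2. ASSUMPTIONS AND THE RESULTS

Let $\|\varphi\|_{sp}=\sup\varphi-\inf\varphi$, and let $\|\varphi\|_L$ be the Lipschitz constant of $\varphi$. The total variation norm $\|\cdot\|$ is normalized so that mutually singular probabilities are at distance 2. The Hausdorff distance is denoted by $d_H$.

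**Assumption 2.1.** (*Ergodicity of process (1.2); two versions*)

(a) There is $\lambda\in(0,1)$ such that $\|\tilde p(\cdot|k)-\tilde p(\cdot|k')\|\le2\lambda$ for all $k,k'\in\mathbb K$.

(b) There is $\tau\in[1,\infty)$ such that, for all stationary $f$, bounded measurable $\varphi$ and $n\ge1$,
$$\Big\|\sum_{t=0}^{n-1}\tilde P_f^{\,t}\varphi\Big\|_{sp}\le\tau\|\varphi\|_{sp}.$$

Version (a) implies (b) with $\tau=1/(1-\lambda)$. More generally, (b) holds with $\tau=N/(1-\lambda)$ if the $N$-step kernel of every stationary policy has Dobrushin coefficient at most $\lambda$. Version (b) also allows periodic chains.

**Assumption 2.2.** (*Lipschitz conditions*) There are finite constants $L_0,L_1,L,\theta,L_*\ge0$ such that, for all values of the arguments,

(a) $d_H(A(x),A(x'))\le L_0\rho(x,x')$;

(b) $|c(k)-c(k')|\le L_1\nu(k,k')$;

(c) $|P\varphi(k)-P\varphi(k')|\le\big(\theta\|\varphi\|_L+\tfrac L2\|\varphi\|_{sp}\big)\nu(k,k')$ for all bounded Lipschitz $\varphi$;

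(d) $\rho(F(k,s),F(k,s'))\le L_*r(s,s')$.

The condition $\|p(\cdot|k)-p(\cdot|k')\|\le L\nu(k,k')$ used in [10] gives (c) with $\theta=0$. A kernel that is $\theta$-Lipschitz in the Kantorovich metric satisfies (c) with $L=0$.

Equation (1.3) is known to be solvable under Assumptions 2.1(a) and 2.2(a),(b) if $a\mapsto\tilde P\varphi(x,a)$ is continuous for every bounded measurable $\varphi$ [5, Chapter 3]. This continuity is assumed in [10]. We need only the solution itself.

**Proposition 1.** *Under Assumption 2.1(b), $\|\tilde h\|_{sp}\le\tau\omega$. In particular, $\|\tilde h\|_{sp}\le\omega/(1-\lambda)$ under Assumption 2.1(a).*

Put $\bar L=\max\{1,L_0\}$. When $\bar L\theta<1$, define for $H\ge0$

$$\Lambda:=\frac{\bar L\,(L_1+LH/2)}{1-\bar L\theta},\qquad K_0:=2(L_*\Lambda+H).\tag{2.1}$$

**Theorem 1.** *Let Assumption 2.2 hold with $\bar L\theta<1$.*

*(a) Under Assumption 2.1(a), with $H=\omega/(1-\lambda)$,*
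$$\Delta\le K_1\,\ell\pi(\mu,\tilde\mu),\qquad K_1:=\frac{K_0}{1-\lambda}.\tag{2.2}$$

*(b) Under Assumption 2.1(b), with $H=\tau\omega$,*
$$\Delta\le(1+8\tau)K_0\,\ell\pi(\mu,\tilde\mu).$$

**Remark 1.** In the setting of [10] we have $\theta=0$, and

$$K_1=\frac2{1-\lambda}\Big[\bar LL_*\Big(L_1+\frac{L\omega}{2(1-\lambda)}\Big)+\frac\omega{1-\lambda}\Big].$$

The constant of [10], with $b=\sup|c|\ge\omega/2$, is

$$K=8\Big(1+\frac2{1-\lambda}\Big)\Big[(1+L_0)L_*\Big(L_1+\frac{2bL}{1-\lambda}\Big)+\frac{2b}{1-\lambda}\Big].$$

Hence $K_1\le K/8$. Even the constant in part (b), with $\tau=1/(1-\lambda)$, does not exceed $K$.

Condition (c) may be transferred from $\mu$ to an auxiliary distribution.

**Corollary 1.** *Let the hypotheses of Theorem 1(a) hold with some distribution $\mu^\circ$ in place of $\mu$. Then, for every $\mu$,*
$$\Delta\le K_1\,\ell\pi(\mu^\circ,\tilde\mu)+K_0\,\ell\pi(\mu,\mu^\circ).$$

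The next theorem puts no restriction on $\theta$.

**Theorem 2.** *Let Assumptions 2.1(a) and 2.2 hold. Put $H=\omega/(1-\lambda)$ and $\Lambda_n=\bar L(L_1+LH/2)\sum_{j=0}^{n-1}(\bar L\theta)^j$. Then for every $n\ge0$,*
$$\Delta\le2H\lambda^n+\frac{4(L_*\Lambda_n+H)}{1-\lambda}\,\varepsilon.\tag{2.3}$$
*Consequently, with $C$ depending only on $\omega$ and the constants in the assumptions,*
$$\Delta\le C\varepsilon(1+|\log\varepsilon|)\ \text{ if }\bar L\theta=1,\qquad \Delta\le C\varepsilon^\beta\ \text{ if }\bar L\theta>1,\qquad\text{where }\beta:=\frac{\log(1/\lambda)}{\log(\bar L\theta/\lambda)}.$$

For quantized models, the estimates of [7] have exponents strictly below the corresponding value of $\beta$. Theorem 2 attains the endpoint.

We now correct the policy. At the state $x$, one looks for a point $y$ that nearly minimizes $\tilde h(y)+\Lambda\rho(x,y)$, and acts as $\tilde f_*$ would act at $y$.

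To make this measurable, fix a sequence $\{y_i\}$ such that the points $(y_i,\tilde h(y_i))$ are dense in the graph of $\tilde h$. For $\eta>0$, let $y(x)$ be the first $y_i$ that attains $\inf_y[\tilde h(y)+\Lambda\rho(x,y)]$ to within $\eta$. Let $g_\eta(x)$ be a point of $A(x)$ nearest to $\tilde f_*(y(x))$, chosen measurably [1, Theorem 18.19]. The construction uses neither $\mu$ nor $\varepsilon$.

**Theorem 3.** *Let Assumption 2.2 hold with $\bar L\theta<1$, and take any $H\ge\|\tilde h\|_{sp}$ in (2.1). Then, with no ergodicity assumption on either process,*
$$\Delta(g_\eta)\le K_0\,\ell\pi(\mu,\tilde\mu)+\eta.$$

Our last result shows that these estimates are sharp, even when both processes are ergodic as in [10].

**Theorem 4.** *Fix $\lambda\in(0,1)$. In parts (a)–(c), also fix $\omega,L_1,L,L_*>0$, $L_0\ge0$ and $\theta=0$, and put $H=\omega/(1-\lambda)$. All models below are finite and satisfy Assumption 2.2. Except in part (c), both kernels satisfy Dobrushin's condition with coefficient $\lambda$.*

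*(a) For each $K'<K_1$ there are models with arbitrarily small $\varepsilon$ in which $\Delta>K'\varepsilon$ for every solution of (1.3).*

*(b) For each $K'<K_0$ there are a model (1.2) and distributions $\mu^1,\dots,\mu^N$, arbitrarily close to $\tilde\mu$, with the following property. Every randomized stationary policy $\pi$ has $\Delta(\pi)>K'\ell\pi(\mu^j,\tilde\mu)$ when $\mu=\mu^j$, for at least one $j$.*

*(c) If Dobrushin's condition is imposed on $p$ alone, there are models with $\varepsilon\to0$ and $\Delta$ bounded away from zero.*

*(d) Let $L_0=L=0$, $L_1=L_*=1$ and $\theta\ge1$. There is $C'>0$ such that, for each $t\in(0,1)$, some model with $\omega\le1$ and $\varepsilon\le t$ has $\Delta\ge C't|\log t|$ if $\theta=1$, and $\Delta\ge C't^\beta$ if $\theta>1$.*

**Remark 2.** Thus, for $\theta=0$, the best constant for the optimal policy of (1.2) is exactly $1/(1-\lambda)$ times the best constant over stationary policies. Part (b) does not concern history-dependent policies, which may learn $\mu$. We do not claim that $K_0$ and $K_1$ are the best constants when $\theta>0$, or that the numerical factor in Theorem 1(b) is optimal.

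## 3. SOME EXAMPLES

In both examples $X=S=\mathbb R/\mathbb Z$, $A(x)\equiv A$, and the cost is Lipschitz. Hence $L_0=0$ and $L_*=1$.

**Example 1.** (Random walk with short steps) Let $x_t=x_{t-1}+a_t+\xi_t$ and $A=[-s/2,s/2]$, where $0<s<1/6$. Suppose that $\xi_1$ has a density of total variation $V$. Suppose that $\tilde\xi_1$ has a density vanishing outside $[-s,s]$ and bounded below on this interval by a positive constant, for instance a histogram.

Transitions of (1.2) from antipodal states are mutually singular, so [10] does not apply. However, $\tilde p(\cdot|x,a)$ dominates a fixed multiple of Lebesgue measure on $[x-s/2,x+s/2]$. For $N>1/s$, the $N$-step kernels therefore have a common minorant, and Assumption 2.1(b) holds. The discounted value functions of (1.2) have spans at most $\tau\omega$. They are equicontinuous because translation is continuous in $L^1$, so the vanishing discount method solves (1.3).

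Theorems 1(b) and 3 apply with $\theta=0$ and $L=2V$. Their constants do not depend on the smoothness of the density of $\tilde\xi_1$.

**Example 2.** (Expanding dynamics) Let $x_t=mx_{t-1}+a_t+\xi_t$, with an integer $m\ge2$ and $A\subset X$ compact. Let $\mu$ be arbitrary, and let $\tilde\mu$ have a density bounded below by $1-\lambda$. If $\mu$ is discrete, process (1.1) satisfies neither the ergodicity condition nor the total variation condition of [10]. Theorem 2 applies with $L=0$ and $\theta=m+1$.

## 4. THE PROOFS OF THE THEOREMS

**Proof of Proposition 1.** Write $f=\tilde f_*$ and $c_f(x)=c(x,f(x))$. Iteration of (1.3) gives
$$\tilde h=\sum_{t<n}\tilde P_f^{\,t}(c_f-\tilde J_*)+\tilde P_f^{\,n}\tilde h.$$
Averaging over $n=0,\dots,N-1$, we get $\|\tilde h\|_{sp}\le\tau\omega+\tau\|\tilde h\|_{sp}/N$. Let $N\to\infty$. ∎

**Preliminary estimates.** For bounded measurable $\varphi$ put $G_\varphi=c+P\varphi$. The usual telescoping argument shows that, for every initial state $x_0$ and stationary $f$,

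$$J_*(x_0)\ge\inf_{(x,a)\in\mathbb K}[G_\varphi(x,a)-\varphi(x)],\qquad J(x_0,f)\le\sup_x[G_\varphi(x,f(x))-\varphi(x)].\tag{4.1}$$

Fix $H\ge\|\tilde h\|_{sp}$. For $\Gamma\ge0$, let $\mathcal L(\Gamma)$ consist of the functions with $\|\varphi\|_L\le\Gamma$ and $\|\varphi\|_{sp}\le H$. Then

$$|P\varphi-\tilde P\varphi|\le Q(\Gamma):=(L_*\Gamma+H)\varepsilon,\qquad\varphi\in\mathcal L(\Gamma).\tag{4.2}$$

Indeed, $\psi=\varphi[F(k,\cdot)]-\inf\varphi$ takes values in $[0,H]$ and is $L_*\Gamma$-Lipschitz. For $\delta>\varepsilon$ we have $\mu\{\psi>z\}\le\tilde\mu\{\psi>z-L_*\Gamma\delta\}+\delta$. Integrate over $z\in[0,H]$, let $\delta\downarrow\varepsilon$, and interchange $\mu$ and $\tilde\mu$.

Put $\Gamma^+=\bar L(L_1+LH/2+\theta\Gamma)$. If $a\in A(x)$ and $a'$ is a point of $A(y)$ nearest to $a$, then $\nu((x,a),(y,a'))\le\bar L\rho(x,y)$. By Assumption 2.2(b),(c),

$$|G_\varphi(x,a)-G_\varphi(y,a')|\le\Gamma^+\rho(x,y),\qquad\varphi\in\mathcal L(\Gamma).\tag{4.3}$$

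The number $\Lambda$ in (2.1) satisfies $\Lambda^+=\Lambda$.

Introduce the envelopes

$$w_\Gamma(x)=\sup_y[\tilde h(y)-\Gamma\rho(x,y)],\qquad u_\Gamma(x)=\inf_y[\tilde h(y)+\Gamma\rho(x,y)].$$

They satisfy $\inf\tilde h\le u_\Gamma\le\tilde h\le w_\Gamma\le\sup\tilde h$, so both belong to $\mathcal L(\Gamma)$. Put

$$e_\Gamma=w_\Gamma-\tilde h\ge0,\qquad D_\Gamma=\sup e_\Gamma,\qquad m_\Gamma=\inf_{\mathbb K}\tilde Pe_\Gamma,\qquad M_\Gamma=\sup_{\mathbb K}\tilde Pe_\Gamma.$$

**Lemma 1.** *For all $(x,a)\in\mathbb K$,*
$$G_{w_\Gamma}(x,a)\ge\tilde J_*+w_{\Gamma^+}(x)+m_\Gamma-Q(\Gamma),\tag{4.4}$$
$$G_{w_\Gamma}(x,\tilde f_*(x))\le\tilde J_*+\tilde h(x)+\tilde P_{\tilde f_*}e_\Gamma(x)+Q(\Gamma).\tag{4.5}$$
*Consequently,*
$$e_{\Gamma^+}\le\tilde P_{\tilde f_*}e_\Gamma-m_\Gamma+2Q(\Gamma).\tag{4.6}$$

*Proof.* By (4.2), $G_{w_\Gamma}$ differs from $c+\tilde P\tilde h+\tilde Pe_\Gamma$ by at most $Q(\Gamma)$. Together with (1.3) this gives (4.5), and also
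$$G_{w_\Gamma}(y,a')\ge\tilde J_*+\tilde h(y)+m_\Gamma-Q(\Gamma),\qquad(y,a')\in\mathbb K.$$
Choose $a'\in A(y)$ nearest to $a$. By (4.3),
$$G_{w_\Gamma}(x,a)\ge\tilde J_*+\tilde h(y)-\Gamma^+\rho(x,y)+m_\Gamma-Q(\Gamma).$$
The supremum over $y$ is (4.4). Comparing (4.4) at $a=\tilde f_*(x)$ with (4.5) gives (4.6). ∎

Under Assumption 2.1(a) we have $M_\Gamma-m_\Gamma\le\lambda\|e_\Gamma\|_{sp}$. Hence, in that case,

$$M_\Gamma-m_\Gamma\le\lambda D_\Gamma,\qquad D_{\Gamma^+}\le\lambda D_\Gamma+2Q(\Gamma).\tag{4.7}$$

**Proof of Theorem 1(a) and Corollary 1.** Take $\Gamma=\Lambda$ and omit the subscript, so that $2Q=K_0\varepsilon$. Apply (4.1) with $\varphi=w$. From (4.4), (4.5) and $\tilde h\le w$ we get

$$J_*(x)\ge\tilde J_*+m-Q,\qquad J(x,\tilde f_*)\le\tilde J_*+M+Q.\tag{4.8}$$

These two bounds use no ergodicity. By (4.7), $D\le2Q/(1-\lambda)$, and therefore
$$\Delta\le2Q+M-m\le2Q+\lambda D\le\frac{2Q}{1-\lambda}.$$
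This is (2.2).

For the corollary, carry out the argument for $\mu^\circ$. Both estimates in (4.1) were applied to the same function $w\in\mathcal L(\Lambda)$. By (4.2), passing from $\mu^\circ$ to $\mu$ changes each of them by at most $K_0\,\ell\pi(\mu,\mu^\circ)/2$. ∎

**Proof of Theorem 2.** We have $\Lambda_0=0$ and $\Lambda_{n+1}=\Lambda_n^+$. Write the subscript $n$ for $\Lambda_n$, and put $Q_n=Q(\Lambda_n)$. Since $D_0\le H$ and $Q_n$ is nondecreasing, (4.7) gives
$$D_n\le\lambda^nH+\frac{2Q_n}{1-\lambda}.$$
Also $w_{n+1}\ge\tilde h\ge w_n-D_n$. Apply (4.1) with $\varphi=w_n$ and use Lemma 1:
$$\Delta\le2Q_n+M_n-m_n+D_n\le2Q_n+(1+\lambda)D_n\le2H\lambda^n+\frac{4Q_n}{1-\lambda}.$$
This is (2.3). For the two consequences take $n=\lceil|\log\varepsilon|/\log(\bar L\theta/\lambda)\rceil$, or let $n\to\infty$ if $\varepsilon=0$. ∎

**Proof of Theorem 3.** Again $\Gamma=\Lambda$. Let $y=y(x)$. We use in turn (4.3), then (4.2) with $u\le\tilde h$, then (1.3) and the choice of $y$:

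$$\begin{aligned}G_u(x,g_\eta(x))&\le G_u(y,\tilde f_*(y))+\Lambda\rho(x,y)\\&\le(c+\tilde P\tilde h)(y,\tilde f_*(y))+Q+\Lambda\rho(x,y)\\&\le\tilde J_*+u(x)+Q+\eta.\end{aligned}\tag{4.9}$$

By (4.1), $J(x,g_\eta)\le\tilde J_*+Q+\eta$. By (4.8), $J_*(x)\ge\tilde J_*-Q$. ∎

For Theorem 1(b) the contraction (4.7) is not available. We replace it by joining two stationary policies into one.

**Lemma 2.** *Let Assumption 2.1(b) hold. Let $e_1,e_2\ge0$ be bounded measurable functions with $\sup e_1=\sup e_2=D$ and $e_1+e_2\le D$. Suppose that $e_i\le\tilde P_{f_i}e_i+\eta_i$ for stationary policies $f_i$ and constants $\eta_i\ge0$, $i=1,2$. Then $D\le4\tau(\eta_1+\eta_2)$.*

*Proof.* The functions $\varphi_i=\max\{e_i-D/2,0\}$ are never positive at the same point. Hence $\varphi_1+\varphi_2\le D/2$. Let $f=f_1$ on $\{\varphi_1>0\}$ and $f=f_2$ elsewhere.

Then $\varphi_i\le\tilde P_f\varphi_i+\eta_i$. Where $\varphi_i>0$ this follows from the hypothesis, because $f=f_i$ there, and elsewhere it is trivial. Iterating, $\tilde P_f^{\,t}\varphi_i\ge\varphi_i-t\eta_i$. For any $x,y$,
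$$\tilde P_f^{\,t}\varphi_1(x)-\tilde P_f^{\,t}\varphi_1(y)\ge\tilde P_f^{\,t}\varphi_1(x)+\tilde P_f^{\,t}\varphi_2(y)-\frac D2\ge\varphi_1(x)+\varphi_2(y)-\frac D2-t(\eta_1+\eta_2).$$

Sum over $t<n$. By Assumption 2.1(b), the sum on the left is at most $\tau D/2$. Taking suprema over $x$ and $y$, we obtain
$$(n-\tau)D\le n(n-1)(\eta_1+\eta_2).$$
Choose $n=\lfloor2\tau\rfloor>\tau$. Then $(2\tau-n)^2\le n$, which is equivalent to $n(n-1)\le4\tau(n-\tau)$. ∎

**Proof of Theorem 1(b).** Let $e_1=w-\tilde h$ and $e_2=\tilde h-u$. Both have supremum
$$D=\sup_{y,z}[\tilde h(y)-\tilde h(z)-\Lambda\rho(y,z)].$$
Since $\rho(x,y)+\rho(x,z)\ge\rho(y,z)$, we also have $e_1+e_2=w-u\le D$.

By (4.6), $e_1\le\tilde P_{\tilde f_*}e_1+2Q$. By (4.9), (4.2) and (1.3),
$$(c+\tilde Pu)(x,g_\eta(x))\le\tilde J_*+u(x)+2Q+\eta,\qquad(c+\tilde P\tilde h)(x,g_\eta(x))\ge\tilde J_*+\tilde h(x).$$
Subtracting gives $e_2\le\tilde P_{g_\eta}e_2+2Q+\eta$. Lemma 2, with $\eta\downarrow0$, yields $D\le16\tau Q$. Finally, (4.8) gives $\Delta\le2Q+D\le(1+8\tau)K_0\varepsilon$. ∎

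**Proof of Theorem 4.** In all the models, $S$ is the finite set of maps $s:\mathbb K\to X$, with
$$F(k,s)=s(k),\qquad r(s,s')=\max_k\rho(s(k),s'(k))/L_*.$$
Thus Assumption 2.2(d) holds. We use the elementary fact that two distributions are within Prokhorov distance $t$ if they can be coupled so that $r\le t$ with probability at least $1-t$.

*States, actions and costs for (a)–(c).* Fix integers $n,N\ge2$ with $\gamma:=(2n-3)/(2n-1)>1-\lambda$. For $t>0$ put
$$\delta=L_*t,\qquad\alpha=(N+\bar LLL_*n)t,\qquad q=\frac{1-\lambda}{(1-2\alpha)\gamma},\qquad R=\max\{\omega/L_1,\,2/L\}.$$
Take $t$ so small that $2\alpha<1$, $q<1$, $2n\delta\le R$ and $\bar LL_1n\delta\le\omega/4$.

There are two outer states $x^-,x^+$. The inner states are the pairs $(z,v)$ with position $z\in\{j\delta:|j|\le n\}$ and mark $v\in\{-1,0,1\}$. The distance between inner states is $\max\{|z-z'|,\delta1_{v\ne v'}\}$. All other nonzero distances equal $R$.

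Let $A(x)=\{1,\dots,N\}\times\{L_0z\}$, where $z=0$ at the outer states, with the metric $d((i,y),(i',y'))=R1_{i\ne i'}+|y-y'|$. We identify an action with its first coordinate $i$, and call $k\in\mathbb K$ inner if its state is inner. Two inner pairs with the same $i$ have $\nu\ge\bar L|z-z'|$. Any other two distinct pairs have $\nu\ge R$.

For a parameter $\kappa\in[0,\omega/4]$ let
$$c(x^\pm,i)=\pm\omega/2,\qquad c((z,v),i)=\bar LL_1z+\kappa1_{i=1}.$$
Then $\|c\|_{sp}=\omega$, and Assumption 2.2(a),(b) holds.

*Kernels.* Let $\zeta$ be uniform on $\{j\delta:|j|\le n-1\}$. A *rule* assigns to each inner pair $k$ two numbers $\sigma(k),\chi(k)\in\{-1,0,1\}$ that do not depend on $z$. With a parameter $q_0\in\{0,q\}$, it defines the following kernel.

- From an outer state, the process stays put with probability $1-q$ and otherwise moves to $(\zeta,0)$.
- From an inner pair $k$ with position $z$, it moves to $x^\pm$ with probability $\alpha\pm(\bar LLz/2+\sigma(k)t)$. With the remaining probability $1-2\alpha$ it moves to $(\zeta+\sigma(k)\delta,v')$. Here $v'=0$ with probability $q_0$ and $v'=\chi(k)$ otherwise, independently of $\zeta$.

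Suppose that $q_0=q$ or $\chi\equiv0$. Then every row gives mass at least $(1-2\alpha)q/(2n-1)$ to each of the $2n-3$ states $(j\delta,0)$, $|j|\le n-2$. This common mass totals $1-\lambda$, so Dobrushin's condition holds.

If the rule depends only on $i$, two inner rows with the same $i$ are at total variation distance $\bar LL|z-z'|$. Since $LR\ge2$, Assumption 2.2(c) then holds with $\theta=0$.

For every rule, $x^-$ is accessible from all states under all policies. The finite model is therefore unichain, and its optimality equation is solvable.

*Noises.* The *null rule* is $\sigma=\chi=0$. Take any $N$ rules, not necessarily distinct, whose functions $\sigma_1,\dots,\sigma_N$ take only the values $\pm1$. We construct random maps $\xi^0,\xi^1,\dots,\xi^N$ that generate the null kernel and these $N$ kernels. The distribution of each $\xi^j$ will be within Prokhorov distance $t$ of that of $\xi^0$.

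Let $I$ take each value $1,\dots,N$ with probability $t$, and let $I=0$ otherwise. For inner $k$, on $\{I=j\}$ put $\xi^0(k)=x^-$ if $\sigma_j(k)=1$, and $\xi^0(k)=x^+$ if $\sigma_j(k)=-1$. The null kernel gives each outer state probability at least $Nt$. So $\xi^0(k)$ can be completed on $\{I=0\}$ to have the required law. For outer $k$, draw $\xi^0(k)$ independently from its required law.

To obtain $\xi^j$, change $\xi^0(k)$ only for inner $k$. On $\{I=j\}$, interchange $x^+$ and $x^-$. Whenever $\xi^0(k)=(z',0)$, replace it by $(z'+\sigma_j(k)\delta,v')$, with $v'$ drawn independently according to rule $j$. This produces the kernel of rule $j$, and $r(\xi^0,\xi^j)\le t$ outside $\{I=j\}$.

*The optimality equation.* Let $h$ solve the optimality equation for some rule. The equations at the outer states give $h(x^+)-h(x^-)=\omega/q$. At an inner pair, the quantity $c(k)+\int h\,dp(\cdot|k)$ therefore depends on $z$ only through the term $\Lambda'z$, where $\Lambda'=\bar L(L_1+L\omega/(2q))$. Hence $h(z,v)=\Lambda'z+C_v$ for some constants $C_v$. Substituting back, that quantity equals

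$$\Lambda'z+\kappa1_{i=1}+\sigma(k)Q'+(1-2\alpha)(1-q_0)C_{\chi(k)}+\text{const},\tag{4.10}$$

where $Q'=t\omega/q+(1-2\alpha)\Lambda'\delta$. If first $t\to0$ and then $n\to\infty$, we have

$$q\to1-\lambda,\qquad2Q'/t\to K_0.\tag{4.11}$$

Under any policy, the long-run fraction of time spent in inner states is $q/(q+2\alpha)$. It tends to 1 as $t\to0$.

*Parts (a) and (c).* Take $N=2$ and $\kappa>0$. The original process follows the null rule. For the approximating process let $\sigma(k)=\chi(k)=v$ if $v\ne0$. If $v=0$, let both equal $-1$ for $i=1$, and $+1$ for $i=2$.

At states with $v\ne0$, the minimum in (4.10) is attained at $i=2$. Thus $W:=C_1-C_{-1}$ satisfies $W=2Q'+(1-2\alpha)(1-q_0)W$, that is,
$$W=\frac{2Q'}{1-(1-2\alpha)(1-q_0)}.$$
At states with $v=0$, the value of (4.10) for $i=2$ exceeds that for $i=1$ by $W-\kappa$. So if $\kappa<W$, every solution of (1.3) chooses $i=1$ at all these states.

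In the original process, actions do not affect the motion, and states with $v\ne0$ are never entered. Hence
$$\Delta=\frac{\kappa q}{q+2\alpha}.$$

For (a), take $q_0=q$ and $\kappa=(1-t)W$, which is at most $\omega/4$ for small $t$. By (4.11), $\Delta/t\to K_0/(1-\lambda)=K_1$. Since $\varepsilon\le t$, this proves (a).

For (c), take $q_0=0$ and keep $n$ fixed. Then $W=Q'/\alpha\ge W_0:=\omega/(2+\bar LLL_*n)$. With $\kappa=W_0/4$ we get $\Delta\to W_0/4>0$ as $t\to0$.

*Part (b).* Take $\kappa=0$, and let the approximating process follow the null rule. Let $\mu^j$ generate the rule with $\chi=0$, $\sigma=-1$ for $i=j$, and $\sigma=1$ for $i\ne j$. By (4.10) and telescoping, under $\mu^j$ the excess cost of a stationary policy is $2Q'$ times the long-run frequency of inner pairs with $i\ne j$.

After the first step, the process occupies any given state $(z,0)$ with probability at most $1/(2n-1)$, and it occupies no other inner state. The frequency of inner pairs with $i=j$ is therefore at most
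$$\frac1{2n-1}\sum_z\pi(j\,|\,(z,0)).$$
These bounds add up over $j$ to $(2n+1)/(2n-1)\le2$. So for some $j$,
$$\Delta(\pi)\ge2Q'\Big(\frac q{q+2\alpha}-\frac2N\Big).$$
Choose $n$ and $N$ large, then $t$ small, and apply (4.11).

*Part (d).* Let $t_j=t(\theta/\lambda)^j$, and let $n$ be the largest index with $t_n\le1$. The states are $o$ and the pairs $(j,v)$ with $0\le j\le n$, $v=\pm1$. Put $\rho((j,1),(j,-1))=t_j$, and let all other nonzero distances be 1. There are two actions $\pm1$, at distance 1 from each other. The cost is 0 at $o$ and $vt_j/2$ at $(j,v)$.

From $(j,v)$ with $j<n$, both processes move to $(j+1,v)$ with probability $\lambda$, and otherwise to $o$. From $(n,v)$ they move to $o$. From $o$ under action $a$, they stay at $o$ with probability $1-\lambda$. Otherwise the original process moves to $(0,a)$ and the approximating one to $(0,-a)$.

Every row has mass at least $1-\lambda$ at $o$, and the noises can be coupled with $r\le t$. Assumption 2.2(c) holds with $L=0$. For pairs at distance less than 1 this follows from $\lambda t_{j+1}=\theta t_j$. For the other pairs it follows from $\operatorname{diam}X=1\le\theta$.

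In both processes,
$$h(0,1)-h(0,-1)=\sum_{j\le n}\lambda^jt_j=t\sum_{j\le n}\theta^j.$$
Thus $\tilde f_*(o)=1$, whereas the action $-1$ is optimal for (1.1). The frequency of $o$ is at least $1-\lambda$, so
$$\Delta\ge\lambda(1-\lambda)\,t\sum_{j=0}^n\theta^j.$$
Finally, $n\le|\log t|/\log(\theta/\lambda)<n+1$. For $\theta=1$ this gives the required bound directly. For $\theta>1$ it gives $t\theta^n=t_n\lambda^n\ge(\lambda/\theta)t^\beta$. ∎
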